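\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\osc}{\mathrm{osc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\var}{Var}

\begin{document}
\title[Sampling from trace-class perturbations]{Polynomial-time sampling from trace-class perturbations of strongly log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sampling from the Gibbs measure of an energy $U=V+\phi$ on $\R^d$, where $V$ is strongly convex and $\phi$ is a Lipschitz function whose Hessian is bounded in trace norm. The directions of negative curvature may vary from point to point, and there is no hypothesis on the number, depths or masses of the wells. Given separate access to $V$ and $\phi$, we reduce the problem to log-concave sampling. The number of log-concave samples is independent of the dimension and, for a fixed trace bound, polynomial in the inverse temperature and the inverse error. The algorithm holds the temperature fixed and anneals a noise in the argument of $\nabla\phi$. We show that the degree must grow with the trace bound, that no weaker Schatten norm suffices, and that an algorithm which sees only $U$ may need exponentially many evaluations. When $V=|x|^2/2$, we show that ordinary annealed sequential Monte Carlo, with exact Langevin dynamics and an equilibrated start, succeeds in time cubic in the dimension, with explicit constants.
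\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

We show that a pointwise bound on the Hessian of the non-convex part of an energy is enough to sample its Gibbs measure in time polynomial in both the dimension and the inverse temperature. Section~\ref{s:informal} describes the problem, the algorithm and the result. Section~\ref{s:lit} discusses earlier work, and the precise statements are in Section~\ref{s:results}.

\subsection{Informal statement of main results}\label{s:informal}
For an energy $U$ on $\R^d$ and a temperature $\eta>0$, let
\[
 \pi_\eta=\frac1{Z_\eta}e^{-U/\eta},\qquad Z_\eta=\int e^{-U/\eta}\,dx .
\]
Han, Iyer and Slep\v cev~\cite{HIS} proved that annealed sequential Monte Carlo (ASMC) samples from a nondegenerate double well on the torus in time polynomial in $1/\eta$. The degree does not depend on $d$, but the coefficients depend on $U$ and $d$ in an unknown way. They control the dimensional dependence in one case~\cite[Section~3.2]{HIS}. There the Markov kernel is an idealized one, and $U$ is the sum of a function of a few coordinates and a convex function of the others.

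That example suggests that the cost of sampling should be governed by the amount of non-convexity, and not by $d$. We prove this with the amount of non-convexity measured by the trace norm $\|\cdot\|_{S_1}$, the sum of the absolute values of the eigenvalues. The two parts of the energy may depend on the same variables, and the non-convex directions may move.

\begin{theorem}\label{t:intro}
Let $U=V+\phi$, where $V$ is $1$-strongly convex and $\phi\in C^2(\R^d)$ satisfies
\[
 |\nabla\phi|\le R,\qquad \|\nabla^2\phi\|_{\mathrm{op}}\le L,\qquad \|\nabla^2\phi\|_{S_1}\le K,
\]
with $1\le L\le K$. For every $\eta>0$ and $\delta\in(0,1)$, one can sample from $\pi_\eta$ with total variation error $\delta$ using at most
\begin{equation}\label{e:cost}
 e^{CKL^3}\Big(2+\frac{R^2}{\eta}\Big)^{CKL^2}\delta^{-CL}
\end{equation}
evaluations of $(\phi,\nabla\phi)$ and samples from log-concave densities proportional to $e^{-(V(x)+\theta\cdot x)/\eta}$. Here $C$ is an absolute constant.
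\end{theorem}

The bound~\eqref{e:cost} involves neither $d$ nor $V$. If $V$ has a bounded Hessian, standard log-concave samplers turn it into a bound on the running time, at the price of a factor that is polynomial in $d$, of absolute degree. The following functions $\phi$ are admissible.
\begin{enumerate}
\item Any function of $k$ orthonormal coordinates with bounded first and second derivatives. Here $K=kL$.
\item The soft minimum $\phi(x)=-b^{-1}\log\int e^{b\,\xi\cdot x}\,\nu(d\xi)$, where $b\ge1$ and $\nu$ is any probability measure on the unit ball. Here $R=1$ and $K=L=b$.
\item The sum $\phi(x)=\sum_{j=2}^d s_j^2\,B\big((x_1-c_j)/s_j,\,x_j/s_j\big)$, where $B\in C_c^2((-1,1)^2)$ and the intervals $(c_j-s_j,c_j+s_j)\subset(-1,1)$ are disjoint. The Hessian has rank at most two everywhere. Nevertheless, every coordinate direction can be a direction of strong negative curvature somewhere.
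\end{enumerate}

Theorem~\ref{t:intro} cannot be obtained by annealing the temperature. The Hessian of $V$ may differ between two wells, and the resulting entropy difference, of order $d$, can make the deeper well invisible at high temperature. In fact, every algorithm that sees only the sum $U$ needs $e^{cd}$ evaluations on some energy in this class (Theorem~\ref{t:lower}). We therefore keep $V$ at the target temperature and heat only the argument of $\nabla\phi$. Starting from $\theta_0=0$, we iterate
\[
 Y_k\sim e^{-(V(x)+\theta_k\cdot x)/\eta},\qquad \theta_{k+1}=\nabla\phi(Y_k+\sigma_kG_k),\qquad \sigma_{k+1}=\sigma_k/2,
\]
where the $G_k$ are standard Gaussian vectors. Independent runs give a mixture of log-concave densities, which serves as the proposal for importance sampling.

The idea of the proof is the following. Let $x$ be a typical point of $\pi_\eta$, and suppose $\theta_k$ is within distance $r$ of $\nabla\phi(x)$. We show that $\theta_{k+1}$ is then within $r/2$ of $\nabla\phi(x)$ with probability at least $e^{-CKL}$. Halving the distance to $x$ itself by a random guess would have probability $e^{-cd}$. The trace bound makes this unnecessary, since $\nabla\phi$ hardly notices isotropic noise. After $O(\log(1/\eta))$ halvings we are near the thermal scale, where replacing $\phi$ by a linear function costs only a polynomial factor.

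Two further results complete the picture. For $V=|x|^2/2$, ASMC itself works with explicit constants and needs no splitting (Theorem~\ref{t:asmc}). If moreover $U$ grows quadratically away from finitely many points, its time complexity is $O(d^3\log^3(1/\eta)\,\delta^{-2})$ with a dimension-free coefficient. In the other direction, the degree in $1/\eta$ must be at least proportional to $K$ in general, and the trace norm cannot be replaced by a Schatten $p$-norm with $p>1$ (Theorem~\ref{t:lower}).

Our absolute constants are large, and we do not claim that the powers of $L$ and $\delta$ in~\eqref{e:cost} are optimal.

\subsection{Literature review}\label{s:lit}

\emph{Annealing at low temperature.}
The result of~\cite{HIS} was extended to $\R^d$ by Han~\cite{Han}. Annealed importance sampling was shown to have essentially quadratic cost in $1/\eta$ by Agarwal et al.~\cite{AIJSW} and Son~\cite{SonB}, and tempering chains are treated in~\cite{SonA}. These works concern a fixed nondegenerate energy, and do not quantify how the constants depend on $d$. Our bounds are uniform over a class of energies. The price is a degree that depends on the class, and Theorem~\ref{t:lower} shows that this price must be paid.

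\smallskip
\emph{Mixtures.}
Ge, Lee and Risteski~\cite{GLR} obtain bounds polynomial in $d$ for finite mixtures of translates of one strongly log-concave density. The sequential Monte Carlo bounds in~\cite{Sch,MS,LSG} assume a decomposition into rapidly mixing pieces at every level, with control of their masses. Wells of different shapes can make tempering exponentially slow~\cite{WSH}. We assume no decomposition into wells, and our proof constructs a dominating mixture.

\smallskip
\emph{Pointwise conditions.}
Smoothness alone leads to a cost exponential in $d$~\cite{HB,HZ}. For energies that are strongly convex outside a ball, the bounds of Ma et al.~\cite{Ma} are polynomial in $d$ but exponential in $1/\eta$. Chak~\cite{Chak} obtains polynomial bounds for such energies under a condition that reads $\eta\gtrsim1/d$ in our scaling. For composite log-concave targets, Freund, Ma and Zhang~\cite{FMZ} showed that a trace of the Hessian can replace the dimension. We know of no earlier bound polynomial in both $d$ and $1/\eta$ for the class in Theorem~\ref{t:intro}.

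\smallskip
\emph{Low rank and low complexity.}
If the non-convexity lies in a \emph{fixed} subspace of small dimension, one can place a grid on that subspace. This was done for quadratic programming by Vavasis~\cite{Vav} and for Ising models by Koehler, Lee and Risteski~\cite{KLR}. The latter is the closest algorithmic precedent for our work, and also uses mixtures of linear tilts. Fixed subspaces likewise underlie dimension reduction for inverse problems~\cite{Zahm}. Example~(3) shows that our energies need not have such a subspace. Eldan~\cite{Eld} and Austin~\cite{Aus} proved that a Gibbs measure is close to a mixture of simple measures when the range of the gradient is small. We borrow from them the idea of sorting points by the value of $\nabla\phi$. Here, however, a polynomial bound on the number of relevant values has to be deduced from the Hessian, and the values have to be found.

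\smallskip
\emph{Tools.}
Without noise and at zero temperature, our iteration is the difference-of-convex iteration~\cite{PL}. Iterating a covering estimate over dyadic scales is the classical way to bound the dimension of an attractor~\cite{MP}. Lemma~\ref{l:density} is a consequence of the Hamilton--Jacobi hypercontractivity of Bobkov, Gentil and Ledoux~\cite{BGL}. The use of a Gaussian shift to get an estimate uniform over a ball, in Lemma~\ref{l:halving}, is familiar from PAC-Bayesian arguments~\cite{CG}. The last stage of the algorithm uses thermodynamic integration and mixture importance sampling~\cite{VG}, analyzed by truncation as in~\cite{CD}.

\subsection*{Plan of the paper}
Section~\ref{s:results} contains the algorithm and the theorems. Section~\ref{s:zero} treats the zero temperature model, and Section~\ref{s:main} proves the main theorem. The lemmas for both are proved in Section~\ref{s:lemmas}. We analyze ASMC in Section~\ref{s:asmc} and prove the lower bounds in Section~\ref{s:lower}.

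\section{Main results}\label{s:results}

\subsection{Annealed tilting}
\begin{assumption}\label{a:main}
The energy is $U=V+\phi$. The function $V\colon\R^d\to(-\infty,\infty]$ is lower semicontinuous, it is finite on a set with nonempty interior, and $V-|x|^2/2$ is convex. The function $\phi$ is $C^2$, and for some $R>0$ and $1\le L\le K$ we have
\[
 |\nabla\phi|\le R,\qquad \|\nabla^2\phi\|_{\mathrm{op}}\le L,\qquad\|\nabla^2\phi\|_{S_1}\le K\qquad\text{on }\R^d.
\]
We set $\kappa=3KL$.
\end{assumption}

Infinite values of $V$ allow for convex constraints. Any other modulus of strong convexity is reduced to $1$ by dividing $U$ and $\eta$ by it. For $\theta\in\R^d$, the \emph{tilt} $\mu_\theta$ is the probability density proportional to $e^{-(V(x)+\theta\cdot x)/\eta}$. The letter $G$ always denotes a standard Gaussian vector in $\R^d$, and every draw below uses fresh randomness.

\begin{algo}[Annealed tilting]\label{alg}
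The parameters are positive integers $M,n,m,N$ and noise levels $\sigma_0>\dots>\sigma_{M-1}$.
\begin{enumerate}
\item \emph{Search.} Set $\theta_0=0$. For $k=0,\dots,M-1$, draw $Y_k\sim\mu_{\theta_k}$ and set
\[
 \theta_{k+1}=\nabla\phi(Y_k+\sigma_kG_k).
\]
Let $\theta^1,\dots,\theta^n$ be the values of $\theta_M$ in $n$ independent runs.
\item \emph{Normalize.} For $1\le j\le n$ and $1\le l\le m$, draw $Y_{j,l}\sim\mu_{l\theta^j/m}$. Set
\[
 \hat\Lambda_j=-\frac1{m\eta}\sum_{l=1}^m\theta^j\cdot Y_{j,l}.
\]
\item \emph{Reweight.} Draw $x^1,\dots,x^N$ independently from $q=\frac1n\sum_j\mu_{\theta^j}$. Return them with weights $w^1,\dots,w^N$ that sum to one and satisfy
\[
 w^i\propto\frac{e^{-\phi(x^i)/\eta}}{\sum_j e^{-\theta^j\cdot x^i/\eta-\hat\Lambda_j}}.
\]
\end{enumerate}
\end{algo}

\subsection{Annealed tilting at zero temperature}
The mechanism is easiest to see when $\eta=0$. Then $\mu_\theta$ becomes the point mass at the minimizer $x(\theta)$ of $V(x)+\theta\cdot x$.

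\begin{theorem}\label{t:zero}
Suppose Assumption~\ref{a:main} holds, and let $x_*$ be a global minimizer of $U$. Run the search step once, with $Y_k=x(\theta_k)$ and $\sigma_k=2^{-k}R/\sqrt{32\kappa}$. With probability at least $e^{-33\kappa M}$,
\[
 |x(\theta_M)-x_*|\le2^{-M}R\qquad\text{and}\qquad U(x(\theta_M))\le U(x_*)+2L\,4^{-M}R^2 .
\]
\end{theorem}

By keeping the best of many runs, one minimizes $U$ globally to accuracy $\epsilon$, with probability $0.99$, after solving $(2+LR^2/\epsilon)^{CKL}$ convex problems.

\subsection{Annealed tilting at positive temperature}
Given $\eta>0$ and $\delta\in(0,1)$, let $\zeta=\delta^2/15$ and choose
\begin{equation}\label{e:par}
\begin{gathered}
 M=\Big\lceil\log_2\Big(2+\frac R{\sqrt\eta}\Big)\Big\rceil,\qquad
 n=\Big\lceil\frac{2e^{400\kappa M}}\zeta\Big\rceil,\qquad
 A=125^2L^2\kappa+3L\log(2n),\\
 \sigma_k=2^{M-k}\sqrt{\frac{A\eta}{32\kappa}},\qquad
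 m=\Big\lceil\frac{nR^2}{\eta\zeta^3}\Big\rceil,\qquad
 N=\Big\lceil\frac{ne^{2A}}{\zeta^2}\Big\rceil .
\end{gathered}
\end{equation}
We write $\|h\|_\osc=\sup h-\inf h$.

\begin{theorem}\label{t:main}
Suppose Assumption~\ref{a:main} holds, and run Algorithm~\ref{alg} with the parameters~\eqref{e:par}. For every bounded measurable $h$,
\begin{equation}\label{e:err}
 \Big\|\sum_{i=1}^Nw^ih(x^i)-\int h\,d\pi_\eta\Big\|_{L^2(\P)}\le\delta\|h\|_\osc .
\end{equation}
The number of samples from tilts, and the number of evaluations of $(\phi,\nabla\phi)$, are at most $Q=n(M+m)+N$. This number is bounded by~\eqref{e:cost}.
\end{theorem}

Taking $h$ to be an indicator function shows that a point selected from the $x^i$ with probabilities $w^i$ has law within $\delta$ of $\pi_\eta$ in total variation. This gives Theorem~\ref{t:intro}.

\subsubsection*{Time and computational complexity}
Apart from sampling tilts and evaluating $\phi$, the algorithm uses $O(dnQ)$ arithmetic operations and scalar Gaussian draws. Suppose $I\preceq\nabla^2V\preceq\bar LI$ and the minimizer of $V$ is known. The mode of every tilt used lies within $R$ of this minimizer, and gradient descent converges to it geometrically. The Metropolis adjusted Langevin algorithm then samples the tilt with total variation error $\epsilon$, using a number of evaluations of $(V,\nabla V)$ that is polynomial in $d$, $\bar L$ and $\log(1/\epsilon)$~\cite{DCWY}.

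With $\epsilon=\delta^2/Q$, the exact and approximate runs can be coupled to agree with probability at least $1-\delta^2$. Hence~\eqref{e:err} holds with $\sqrt2\,\delta$ in place of $\delta$. The resulting algorithm is fully discrete, and the power of $d$ in its cost is an absolute constant.

\subsection{ASMC for a quadratic convex part}
We recall the algorithm of~\cite{HIS}. Fix temperatures $\eta_1>\dots>\eta_M=\eta$. At level $k$, each of $N$ particles independently follows
\[
 dX_t=-\nabla U(X_t)\,dt+\sqrt{2\eta_k}\,dB_t
\]
for time $T$, where $B$ is a standard Brownian motion. Call the resulting points $x^1_k,\dots,x^N_k$. If $k<M$, the starting points of the next level are drawn independently from these, with probabilities proportional to $e^{-(1/\eta_{k+1}-1/\eta_k)U(x^i_k)}$.

\begin{theorem}\label{t:asmc}
Suppose Assumption~\ref{a:main} holds with $V=|x|^2/2$, and let $0<\eta<R^2$. Set
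\[
 W=e^{K+4}(R^2/\eta)^{2KL}.
\]
Run ASMC with $\eta_1=R^2$, with $\eta_k\le(1+1/d)\eta_{k+1}$ for all $k$, and with independent initial points of law $\pi_{\eta_1}$. If $T\ge1$ and $N\ge10WM^2/\delta^2$, then for every bounded measurable $h$,
\[
 \Big\|\frac1N\sum_{i=1}^Nh(x^i_M)-\int h\,d\pi_\eta\Big\|_{L^2(\P)}\le\delta\|h\|_\osc .
\]
Suppose in addition that, for some $\alpha\in(0,1]$ and some set $\mathcal S$ of $J$ points,
\begin{equation}\label{e:growth}
 U-\min U\ge\tfrac\alpha2\dist(\cdot,\mathcal S)^2 .
\end{equation}
Then the same conclusion holds with $W=J^{3L}e^{13KL^2/\alpha}$.
\end{theorem}

Temperatures in geometric progression allow $M=1+\lceil2d\log(R^2/\eta)\rceil$, and the total Langevin time is then $O(WM^3/\delta^2)$. Linearly spaced inverse temperatures, as in~\cite{HIS}, are allowed once $M\ge1+dR^2/\eta$. The initial law is easy to approximate by importance resampling: by~\eqref{e:herbst} below, its density with respect to $\mathcal N(0,R^2I)$ has second moment at most $e^2$. Unlike Theorem~\ref{t:main}, this result concerns continuous time dynamics, and we do not analyze its discretization.

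\subsection{Lower bounds}
A \emph{query} to a function returns its value and all its derivatives at one point. A \emph{sampler} for a family of energies is a randomized algorithm whose output is within $1/4$ of $\pi_\eta$ in total variation, for every member of the family. We let $Q$ be a deterministic bound on its number of queries.

\begin{theorem}\label{t:lower}
There are absolute constants $C,c>0$ for which the following hold.
\begin{enumerate}
\item Let $\eta\le c/d$. There is a family satisfying Assumption~\ref{a:main} with $K,L,R\le C$ and $\nabla^2V\preceq CI$, for which every sampler that queries only $U$ has $Q+1\ge\frac12e^{cd}$.
\item Let $\eta\le c/d$ and $p>1$. There is a family with $V=|x|^2$, $|\nabla\phi|\le C$ and $\|\nabla^2\phi\|_{S_p}\le C$, for which every sampler that queries $\phi$ has $Q+1\ge\frac12\exp(cd^{1-1/p})$.
\item For every $k\ge1$ there is $\eta_0(k)>0$ with the following property. If $d\ge k$ and $\eta\le\eta_0(k)$, there is a family satisfying Assumption~\ref{a:main} with $V=|x|^2/2$, $L,R\le C$ and $K\le Ck$, for which every sampler that queries $\phi$ has $Q\ge\eta^{-k/4}$.
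\end{enumerate}
\end{theorem}

In the last two parts $V$ is known, so its tilts can be sampled for free. For fixed $L,R\ge C$, Theorems~\ref{t:main} and~\ref{t:lower} together show that the best dimension-free degree in $1/\eta$ is of order $K$ as $K\to\infty$.

\section{Error estimates at zero temperature (Theorem~\ref{t:zero})}\label{s:zero}

The following lemma says that a noisy evaluation of $\nabla\phi$ near $y$ has a dimension-free chance of approximating $\nabla\phi(x)$. It is proved in Section~\ref{s:probe}.

\begin{lemma}\label{l:probe}
Let $r>0$ and $\sigma=r/\sqrt{32\kappa}$. For all $x,y\in\R^d$,
\[
 \P\Big(|\nabla\phi(y+\sigma G)-\nabla\phi(x)|\le\frac r4\Big)\ge\frac14\exp\Big(-\frac{32\kappa|x-y|^2}{r^2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:zero}]
Let $\theta_*=\nabla\phi(x_*)$ and $r_k=2^{-k}R$. Minimality of $x_*$ gives $-\theta_*\in\partial V(x_*)$, and so $x_*=x(\theta_*)$. By strong convexity, the map $\theta\mapsto x(\theta)$ is $1$-Lipschitz.

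We have $|\theta_0-\theta_*|\le r_0$. If $|\theta_k-\theta_*|\le r_k$, then $|x(\theta_k)-x_*|\le r_k$. By Lemma~\ref{l:probe}, the conditional probability that $|\theta_{k+1}-\theta_*|\le r_{k+1}$ is then at least $\frac14e^{-32\kappa}\ge e^{-33\kappa}$.

Thus $|\theta_M-\theta_*|\le r_M$ with probability at least $e^{-33\kappa M}$. On this event, $x=x(\theta_M)$ satisfies $|x-x_*|\le r_M$. Since $V(x)+\theta_M\cdot x\le V(x_*)+\theta_M\cdot x_*$, we also have
\[
 U(x)-U(x_*)\le(\theta_*-\theta_M)\cdot(x-x_*)+\tfrac L2|x-x_*|^2\le2Lr_M^2. \qedhere
\]
\end{proof}

\section{Error estimates at positive temperature (Theorem~\ref{t:main})}\label{s:main}

\subsection{Notation and convention}
Replace $V$ and $\phi$ by $V(\sqrt\eta\,\cdot)/\eta$ and $\phi(\sqrt\eta\,\cdot)/\eta$. This preserves strong convexity, $K$ and $L$, and it divides $R$, the noise levels and the tilt parameters by $\sqrt\eta$. In this section and the next we may therefore take $\eta=1$. We write $\pi$ for the target, and $\nu(u)$ for $\int u\,d\nu$.

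Every tilt has the form $\mu=e^{-F}$ with $F-|x|^2/2$ convex. We use three standard properties of such probability measures~\cite{BL,Led}. For Lipschitz $u$, real $t$ and Borel sets $E$,
\begin{gather}
 \var_\mu(u)\le\mu(|\nabla u|^2),\label{e:poincare}\\
 \mu\big(e^{t(u-\mu(u))}\big)\le e^{t^2\operatorname{Lip}(u)^2/2},\label{e:herbst}\\
 \mu(E)\,\mu\big(e^{\dist(\cdot,E)^2/4}\big)\le1 .\label{e:maurey}
\end{gather}
Assumption~\ref{a:main} implies $|\Delta\phi|\le K$ and $\|\nabla^2\phi\|_{S_2}^2\le KL$. Define
\[
 S(\theta,r)=\{x:|\nabla\phi(x)-\theta|\le r\},\qquad g_\theta(x)=\theta\cdot x-\phi(x)+c_\theta,
\]
where the constant $c_\theta$ is chosen so that $\pi=e^{g_\theta}\mu_\theta$.

\subsection{Proof of Theorem~\ref{t:main}}
At zero temperature, knowing $\nabla\phi(x_*)$ to accuracy $r$ locates $x_*$ to accuracy $r$. This fails at positive temperature, where two samples from the same tilt can be $\sqrt d$ apart. The substitute is that $\mu_\theta$ dominates $\pi$ on nearly all of $S(\theta,r)$.

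\begin{lemma}\label{l:density}
For every $\theta\in\R^d$ and $r>0$,
\[
 \pi\big(S(\theta,r)\cap\{g_\theta>2r^2\}\big)\le e^{-r^2/(3L)}.
\]
\end{lemma}

Combined with concentration of measure, this restores the halving step outside a small set. Put $p_0=e^{-400\kappa}$.

\begin{lemma}\label{l:halving}
Let $\theta\in\R^d$, $r\ge125L\sqrt\kappa$ and $\sigma=r/\sqrt{32\kappa}$. Let $\theta'=\nabla\phi(Y+\sigma G)$, where $Y\sim\mu_\theta$ is independent of $G$. Then the set
\[
 B(\theta,r)=\big\{x\in S(\theta,r):\ \P\big(x\in S(\theta',r/2)\big)<p_0\big\}
\]
satisfies $\pi(B(\theta,r))\le3e^{-r^2/(3L)}$.
\end{lemma}

Iterating Lemma~\ref{l:halving} shows that the mixture produced by the search step dominates $\pi$ outside a small set.

\begin{lemma}\label{l:cover}
With the parameters~\eqref{e:par}, the random density $\bar w=d\pi/dq$ satisfies
\[
 \E\,\pi\big(\{\bar w>ne^{2A}\}\big)\le2\zeta .
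\]
\end{lemma}

We deduce the theorem from these lemmas, and prove them in Section~\ref{s:lemmas}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume $\pi(h)=0$ and $\|h\|_\osc=1$, so that $|h|\le1$.

\smallskip
\emph{Step 1: Exact weights.} Condition on $\theta^1,\dots,\theta^n$, and let $|u|\le1$. Split $\bar wu$ according to whether $\bar w\le ne^{2A}$. The first part has second moment at most $ne^{2A}$ under $q$. The second has $L^1(q)$ norm at most $\pi(\{\bar w>ne^{2A}\})$. Averaging over the tilts and using Lemma~\ref{l:cover} gives
\[
 \E\Big|\frac1N\sum_i\bar w(x^i)u(x^i)-\pi(u)\Big|\le\sqrt{\frac{ne^{2A}}N}+4\zeta\le5\zeta .
\]
The ratio $\bar I=\sum_i\bar w(x^i)h(x^i)/\sum_i\bar w(x^i)$ satisfies $|\bar I|\le1$, and therefore
\[
 |\bar I|\le\Big|1-\frac1N\sum_i\bar w(x^i)\Big|+\Big|\frac1N\sum_i\bar w(x^i)h(x^i)\Big| .
\]
It follows that $\E|\bar I|\le10\zeta$.

\smallskip
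\emph{Step 2: Normalizing constants.} Let $\Lambda(\theta)=\log\mu_0(e^{-\theta\cdot x})$, so that $\mu_\theta=e^{-\theta\cdot x-\Lambda(\theta)}\mu_0$. Condition on the tilts again, and fix $j$. The function
\[
 \lambda(s)=\partial_s\Lambda(s\theta^j)=-\mu_{s\theta^j}(\theta^j\cdot x)
\]
has derivative $\var_{\mu_{s\theta^j}}(\theta^j\cdot x)$. This lies in $[0,R^2]$, by~\eqref{e:poincare} and the bound $|\theta^j|\le R$.

The mean of $\hat\Lambda_j$ is a Riemann sum for $\int_0^1\lambda\,ds=\Lambda(\theta^j)$, with error at most $R^2/m\le\zeta$. Its variance is at most $R^2/m\le\zeta^3/n$. By Chebyshev's inequality and a union bound, with probability at least $1-\zeta$,
\begin{equation}\label{e:good}
 |\hat\Lambda_j-\Lambda(\theta^j)|\le2\zeta\qquad\text{for all }j.
\end{equation}

\emph{Step 3: Conclusion.} If $\hat\Lambda_j=\Lambda(\theta^j)$ for all $j$, the weights $w^i$ are proportional to $\bar w(x^i)$. So on the event~\eqref{e:good},
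\[
 w^i\ge e^{-4\zeta}\,\frac{\bar w(x^i)}{\sum_l\bar w(x^l)}\qquad\text{for all }i .
\]
The two weight vectors are then within $4\zeta$ in total variation, and $I=\sum_iw^ih(x^i)$ satisfies $|I-\bar I|\le4\zeta$. Since $|I|\le1$ always,
\[
 \E I^2\le\E|I|\le10\zeta+4\zeta+\zeta=\delta^2 .
\]
Finally, \eqref{e:par} gives $\log n\le CKL\log(2+R^2/\eta)+C\log(1/\delta)$ and $\log Q\le CKL^3+CL\log n$. This proves~\eqref{e:cost}.
\end{proof}

\section{Proof of lemmas for annealed tilting}\label{s:lemmas}

\subsection{Noisy gradients (Lemma~\ref{l:probe})}\label{s:probe}
\begin{proof}[Proof of Lemma~\ref{l:probe}]
We first show that
\begin{equation}\label{e:stable}
 \E|\nabla\phi(x+\sigma G)-\nabla\phi(x)|^2\le\kappa\sigma^2 .
\end{equation}
Let $\phi_\sigma(x)=\E\phi(x+\sigma G)$. The Gaussian case of~\eqref{e:poincare}, applied to each partial derivative, gives
\[
 \E|\nabla\phi(x+\sigma G)-\nabla\phi_\sigma(x)|^2\le KL\sigma^2 .
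\]
The function $u=\phi_\sigma-\phi$ satisfies $\|\nabla^2u\|_{\mathrm{op}}\le2L$. By the heat equation and the bound on $\Delta\phi$, it also satisfies $|u|\le K\sigma^2/2$. For a unit vector $e$ and $t>0$, Taylor's formula yields
\[
 |e\cdot\nabla u(x)|\le\frac{|u(x+te)-u(x-te)|}{2t}+Lt\le\frac{K\sigma^2}{2t}+Lt .
\]
Optimizing in $t$ gives $|\nabla u|^2\le2KL\sigma^2$. Adding the variance and the squared bias proves~\eqref{e:stable}.

Now let $E=\{z:|\nabla\phi(z)-\nabla\phi(x)|\le r/4\}$. By~\eqref{e:stable} and Markov's inequality, $\P(x+\sigma G\in E)\ge1/2$. The density of $\mathcal N(x,\sigma^2I)$ with respect to $\mathcal N(y,\sigma^2I)$ has second moment $e^{|x-y|^2/\sigma^2}$. The Cauchy--Schwarz inequality therefore gives
\[
 \tfrac14\le e^{|x-y|^2/\sigma^2}\,\P(y+\sigma G\in E).\qedhere
\]
\end{proof}

\subsection{The density bound (Lemma~\ref{l:density})}
\begin{proof}[Proof of Lemma~\ref{l:density}]
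Write $\mu_\theta=e^{-F}$ and $g=g_\theta$, and set
\[
 t=\frac1{1+2L},\qquad \lambda=\frac1{1+t},\qquad \tilde g=g-\frac{|\nabla g|^2}{2(1+L)} .
\]
Since $\nabla^2g\succeq-LI$, for all $x,z$ we have
\[
 g(z)+\frac{|z-x|^2}{2t}\ge g(x)+\nabla g(x)\cdot(z-x)+\frac{1+L}2|z-x|^2\ge\tilde g(x).
\]
If $z=\lambda x+(1-\lambda)y$, strong convexity gives
\[
 \lambda F(x)+(1-\lambda)F(y)\ge F(z)+\frac{\lambda(1-\lambda)}2|x-y|^2=F(z)+\frac{|z-x|^2}{2t}.
\]
Together these imply
\[
 e^{g(z)-F(z)}\ge\big(e^{(1+t)\tilde g(x)-F(x)}\big)^\lambda\big(e^{-F(y)}\big)^{1-\lambda}.
\]
Both $e^{g-F}$ and $e^{-F}$ integrate to one, so the Pr\'ekopa--Leindler inequality yields $\mu_\theta(e^{(1+t)\tilde g})\le1$. Since $(1+t)\tilde g=g+t(g-|\nabla g|^2)$, this says that
\[
 \pi\big(e^{t(g-|\nabla g|^2)}\big)\le1 .
\]
On $S(\theta,r)$ we have $|\nabla g|\le r$. Hence $g-|\nabla g|^2>r^2$ on $S(\theta,r)\cap\{g>2r^2\}$. Markov's inequality and the bound $t\ge1/(3L)$ finish the proof.
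\end{proof}

\subsection{The halving step (Lemma~\ref{l:halving})}
We show that most points of $S(\theta,r)$ lie within $O(r)$ of a typical point $y$ of $\mu_\theta$. The algorithm does not know $y$. However, $\nabla\phi$ barely distinguishes $y$ from an independent sample $Y$, even after both are shifted by an unlikely value of the noise.

\begin{proof}[Proof of Lemma~\ref{l:halving}]
\emph{Step 1: Typical points.} For $y,a\in\R^d$, let
\[
 D(y,a)=|\nabla\phi(y+a)-\E\nabla\phi(Y+a)| .
\]
For fixed $a$ this is $L$-Lipschitz in $y$, and~\eqref{e:poincare} gives
\begin{equation}\label{e:D}
 \E D(Y,a)^2\le KL\le\kappa .
\end{equation}
Hence, by~\eqref{e:herbst}, $\P(D(Y,a)>29L\sqrt\kappa)\le e^{-28^2\kappa/2}=e^{-392\kappa}$ for every $a$. By Fubini's theorem and Markov's inequality, the set
\[
 \mathcal T=\big\{y:\ \P\big(D(y,\sigma G)>29L\sqrt\kappa\big)\le2e^{-392\kappa}\big\}
\]
has $\mu_\theta(\mathcal T)\ge1/2$.

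\smallskip
\emph{Step 2: Most of $S(\theta,r)$ is near $\mathcal T$.} Let $E=\{x:\dist(x,\mathcal T)^2\ge12r^2\}$. By~\eqref{e:maurey}, $\mu_\theta(E)\le2e^{-3r^2}$. Thus $\pi(E\cap\{g_\theta\le2r^2\})\le2e^{-r^2}$. With Lemma~\ref{l:density}, this gives
\[
 \pi(S(\theta,r)\cap E)\le3e^{-r^2/(3L)} .
\]
It remains to show that $B(\theta,r)\subseteq E$.

\smallskip
\emph{Step 3: Points near $\mathcal T$ are found.} Fix $x\notin E$, and choose $y\in\mathcal T$ with $|x-y|^2<12r^2$. By Lemma~\ref{l:probe} and the definition of $\mathcal T$, the two inequalities
\[
 |\nabla\phi(y+\sigma G)-\nabla\phi(x)|\le r/4,\qquad D(y,\sigma G)\le29L\sqrt\kappa
\]
hold simultaneously with probability at least
\[
 \tfrac14e^{-384\kappa}-2e^{-392\kappa}\ge\tfrac18e^{-384\kappa}.
\]
They involve only $G$. Given $G$, the inequality $D(Y,\sigma G)\le\sqrt{2\kappa}$ has probability at least $1/2$, by~\eqref{e:D}. So all three hold with probability at least $\frac1{16}e^{-384\kappa}\ge p_0$. When they do,
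\[
 |\theta'-\nabla\phi(x)|\le D(Y,\sigma G)+D(y,\sigma G)+\frac r4\le31L\sqrt\kappa+\frac r4\le\frac r2 .
\]
Therefore $x\notin B(\theta,r)$.
\end{proof}

\subsection{Iterating the halving step (Lemma~\ref{l:cover})}
\begin{proof}[Proof of Lemma~\ref{l:cover}]
Let $r_k=2^{M-k}\sqrt A$. Then $\sigma_k=r_k/\sqrt{32\kappa}$, $r_k\ge125L\sqrt\kappa$ and $r_0\ge R$. For one run of the search and a fixed point $x$, define
\begin{align*}
 u_k(x)&=\P\big(x\in S(\theta_k,r_k)\big)&&(0\le k\le M),\\
 b_k(x)&=\P\big(x\in B(\theta_k,r_k)\big)&&(0\le k<M),\\
 b_M(x)&=\P\big(x\in S(\theta_M,r_M),\ g_{\theta_M}(x)>2A\big).
\end{align*}
We have $u_0=1$, and conditioning on $\theta_k$ gives $u_{k+1}\ge p_0(u_k-b_k)$. With $b=\sum_{k=0}^Mb_k$, it follows that
\begin{equation}\label{e:hit}
 \P\big(g_{\theta_M}(x)\le2A\big)\ge u_M(x)-b_M(x)\ge p_0^M-b(x).
\end{equation}

Let $\epsilon=e^{-A/(3L)}$. By~\eqref{e:par}, $\epsilon\le1/(2n)\le\zeta p_0^M/4$. Fubini's theorem and Lemmas~\ref{l:density} and~\ref{l:halving} give
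\[
 \pi(b)\le\epsilon+3\sum_{l\ge1}\epsilon^{4^l}\le2\epsilon\le\zeta p_0^M/2 .
\]
Thus $b\le p_0^M/2$ outside a set of $\pi$-measure at most $\zeta$.

If $b(x)\le p_0^M/2$, then by~\eqref{e:hit} and independence of the runs,
\[
 \P\big(g_{\theta^j}(x)>2A\text{ for all }j\big)\le e^{-np_0^M/2}\le e^{-1/\zeta}\le\zeta .
\]
Finally, $1/\bar w=\frac1n\sum_je^{-g_{\theta^j}}$. So $\bar w(x)>ne^{2A}$ forces $g_{\theta^j}(x)>2A$ for all $j$. Integrating against $\pi$ completes the proof.
\end{proof}

\section{Error estimates for ASMC (Theorem~\ref{t:asmc})}\label{s:asmc}

\subsection{Proof of Theorem~\ref{t:asmc}}
We return to the original scaling, and add a constant to $\phi$ so that $\min U=0$. Write $\pi_k=\pi_{\eta_k}$ and $w_k=\pi_{k+1}/\pi_k$. Let $P_k$ be the Langevin semigroup at temperature $\eta_k$ and time $T$. The relevant quantity is
\[
 \bar Z_\epsilon=(2\pi\epsilon)^{-d/2}Z_\epsilon ,
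\]
the partition function relative to that of a single quadratic well. The first lemma bounds it independently of $d$.

\begin{lemma}\label{l:Z}
For $\epsilon\in[\eta,R^2]$ we have $\bar Z_\epsilon\ge e^{-K/2}$ and $e^{2+K/2}\bar Z_\epsilon\le W$. This holds for both values of $W$ in Theorem~\ref{t:asmc}, under the respective hypotheses.
\end{lemma}

The second controls how an error made at level $k$ is amplified by level $\ell$.

\begin{lemma}\label{l:heat}
Fix $\ell\le M$. Set $f_\ell=1$, and $f_k=w_kP_{k+1}f_{k+1}$ for $k<\ell$. Then $\pi_k(f_k^2)\le e^{2+K/2}\bar Z_{\eta_k}$ for all $k\le\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:asmc}]
We use the usual martingale decomposition (see~\cite{Sch}), with a truncation. Let $\nu_k$ be the empirical measure of $x^1_k,\dots,x^N_k$, and put $\gamma_k=\nu_k\prod_{j<k}\nu_j(w_j)$. Let $\mathcal F_k$ be generated by the points $x_j^i$ with $j\le k$. Then $\gamma_{k+1}(1)$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the points $x^i_{k+1}$ are independent and identically distributed, and
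\[
 \E[\gamma_{k+1}(u)\mid\mathcal F_k]=\gamma_k(w_kP_{k+1}u).
\]
In particular, $\E\gamma_k(u)=\pi_k(u)$.

Fix $\ell\le M$ and $|u|\le1$. Set $u_\ell=u$ and $u_k=w_kP_{k+1}u_{k+1}$, so that $|u_k|\le f_k$. The sequence $\gamma_k(u_k)$ is a martingale, with value $\pi_\ell(u)$ at time $0$. Its increments $\xi_k$ satisfy
\[
 \E[\xi_k^2\mid\mathcal F_{k-1}]\le\frac{\gamma_k(1)}N\,\E[\gamma_k(f_k^2)\mid\mathcal F_{k-1}].
\]
Define $\Xi_\ell(u)=\sum_{k\le\ell}\mathbf 1_{\{\gamma_k(1)\le2\}}\xi_k$. The two lemmas give $\E\,\Xi_\ell(u)^2\le2MW/N$.

Let $\tau$ be the first $k$ with $\gamma_k(1)>2$. When $u=1$, the last increment $\xi_\ell$ vanishes. Hence $\Xi_\ell(1)=\gamma_\ell(1)-1>1$ on $\{\tau=\ell\}$, and so $\P(\tau\le M)\le2M^2W/N$.

Now assume $\pi_\eta(h)=0$ and $\|h\|_\osc=1$. On $\{\tau>M\}$,
\[
 |\nu_M(h)|=\big|\gamma_M(h)+\nu_M(h)(1-\gamma_M(1))\big|\le|\Xi_M(h)|+|\Xi_M(1)| .
\]
Therefore $\E\,\nu_M(h)^2\le(8M+2M^2)W/N\le\delta^2$.
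\end{proof}

\subsection{The partition function (Lemma~\ref{l:Z})}
The main point is that one step of gradient descent releases energy at least $\epsilon(d/2-2KL)$ on average, whatever the landscape.

\begin{proof}[Proof of Lemma~\ref{l:Z}]
\emph{Step 1: Crude bounds.} Let $x_*$ minimize $U$, so that $|x_*|=|\nabla\phi(x_*)|\le R$. The function $\psi(z)=U(x_*+z)-|z|^2/2$ is $2R$-Lipschitz, with $\psi(0)=0$ and $|\Delta\psi|\le K$. Hence $|\E\psi(\sqrt\epsilon G)|\le K\epsilon/2$. Since $\bar Z_\epsilon=\E e^{-\psi(\sqrt\epsilon G)/\epsilon}$, Jensen's inequality and~\eqref{e:herbst} give
\begin{equation}\label{e:crude}
 e^{-K/2}\le\bar Z_\epsilon\le e^{K/2+2R^2/\epsilon}.
\end{equation}

\emph{Step 2: The general bound.} Let $y_s(x)=x-s\nabla U(x)$ and $y=y_1=-\nabla\phi$. Define
\[
 v(x)=\int_0^1\nabla U(y_s(x))\,ds .
\]
Then $v\cdot\nabla U=U-U\circ y$, and
\[
 \dv v=\int_0^1\tr\Big[\big(I+\nabla^2\phi(y_s)\big)\big((1-s)I-s\nabla^2\phi(x)\big)\Big]ds\ge\frac d2-2KL .
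\]
Integration by parts gives $\pi_\epsilon(v\cdot\nabla U)=\epsilon\,\pi_\epsilon(\dv v)$. Consequently,
\begin{equation}\label{e:virial}
 \epsilon\,\partial_\epsilon\log\bar Z_\epsilon=\frac{\pi_\epsilon(U)}\epsilon-\frac d2\ge\frac{\pi_\epsilon(U\circ y)}\epsilon-2KL\ge-2KL .
\end{equation}
Integrating from $\epsilon$ to $R^2$ and using~\eqref{e:crude} gives $\bar Z_\epsilon\le e^{K/2+2}(R^2/\epsilon)^{2KL}$. This proves the claim for the first value of $W$.

\smallskip
\emph{Step 3: The bound under~\eqref{e:growth}.} Let $\epsilon$ maximize $\bar Z$ on $[\eta,R^2]$. If $\epsilon=R^2$, then~\eqref{e:crude} suffices. Otherwise $\partial_\epsilon\bar Z_\epsilon\le0$. Rescale so that $\epsilon=1$, which preserves $K$, $L$, $\alpha$ and $J$, and write $\langle\cdot\rangle$ for the Gibbs average. By~\eqref{e:virial} and~\eqref{e:growth},
\[
 \langle U\rangle\ge\frac d2-2KL,\qquad D^2:=\langle\dist(y,\mathcal S)^2\rangle\le\frac{4KL}\alpha .
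\]

Let $F(z)=-\log\sum_{c\in\mathcal S}e^{-|z-c|^2/2}$, so that $F\le\frac12\dist(\cdot,\mathcal S)^2$. We have $\nabla^2F=I-\Sigma$, where $\Sigma(z)$ is the covariance of $c$ under the probability weights $a_c=e^{F(z)-|z-c|^2/2}$. Moreover,
\[
 \tr\Sigma(z)\le\sum_ca_c|z-c|^2=2F(z)-2\sum_ca_c\log a_c\le\dist(z,\mathcal S)^2+2\log J .
\]
Since $\nabla^2F\preceq I$ and $x-y(x)=\nabla U(x)$,
\[
 F(x)\le F(y)+\nabla F(y)\cdot\nabla U+\tfrac12|\nabla U|^2 .
\]
Integration by parts gives $\langle|\nabla U|^2\rangle=\langle\Delta U\rangle\le d+K$, and
\[
 \langle\nabla F(y)\cdot\nabla U\rangle=-\big\langle\tr[(I-\Sigma(y))\nabla^2\phi]\big\rangle\le K+L(D^2+2\log J).
\]
Finally, $J/\bar Z_1=\langle e^{U-F}\rangle\ge e^{\langle U-F\rangle}$. Combining these estimates,
\[
 \log\bar Z_1\le(1+2L)\log J+\tfrac32LD^2+\tfrac72KL\le3L\log J+\frac{10KL^2}\alpha .
\]
As $2+K/2\le3KL^2/\alpha$, the claim follows.
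\end{proof}

\subsection{Growth of errors between levels (Lemma~\ref{l:heat})}
We use Stam's inequality~\cite{DCT}. It states that a density $\mu$ on $\R^d$ with finite second moment and finite Fisher information $\mathcal J=\mu(|\nabla\log\mu|^2)$ has entropy
\[
 \mathcal H(\mu):=-\int\mu\log\mu\ge\frac d2\log\frac{2\pi e\,d}{\mathcal J}.
\]

\begin{proof}[Proof of Lemma~\ref{l:heat}]
Each $f_k$ is positive, bounded and Lipschitz, because $w_k$ is and $\nabla U$ is Lipschitz. This justifies the integration by parts below. Also, $\pi_k(f_k)=1$.

\smallskip
\emph{Step 1: An entropy bound.} Let $\mu\propto f^2\pi_\epsilon$ be a probability density, with $f$ positive, bounded and Lipschitz. Put $\mathcal I=4\mu(|\nabla\log f|^2)$. Substituting $\nabla\log\mu=-\nabla U/\epsilon+2\nabla\log f$ for one factor in $\mathcal J$ and integrating by parts gives
\[
 \mathcal J\le\frac{\mu(\Delta U)}\epsilon+\sqrt{\mathcal J\mathcal I}.
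\]
Thus $\sqrt{\mathcal J}\le\sqrt{(d+K)/\epsilon}+\sqrt{\mathcal I}$, and Stam's inequality yields
\begin{equation}\label{e:floor}
 \mathcal H(\mu)\ge\frac d2\log(2\pi e\epsilon)-\frac K2-\sqrt{d\epsilon\mathcal I}.
\end{equation}

\emph{Step 2: Reweighting.} Fix $k<\ell$. Let $\beta=1/\eta_k$, $\beta'=1/\eta_{k+1}$ and $s=1-\beta/\beta'$. The assumption on the schedule says that $sd\le1-s$. Put $f=P_{k+1}f_{k+1}$, and consider the probability density $\rho=f\pi_{k+1}=f_k\pi_k$. Define
\[
 \mathcal Q(b)=\int\rho^2e^{bU}dx,\qquad \mu=\frac{\rho^2e^{\beta U}}{\mathcal Q(\beta)} .
\]
Note that $\mathcal Q(\beta)=\pi_k(f_k^2)/Z_{\eta_k}$ and $\mathcal Q(\beta')=\pi_{k+1}(f^2)/Z_{\eta_{k+1}}$. Jensen's inequality gives both
\begin{gather*}
 \log\mathcal Q(\beta')-\log\mathcal Q(\beta)\ge(\beta'-\beta)\mu(U),\\
 0\le2\int\mu\log\frac\mu\rho=\beta\mu(U)-\mathcal H(\mu)-\log\mathcal Q(\beta).
\end{gather*}
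Eliminating $\mu(U)$, we obtain
\begin{equation}\label{e:reweight}
 \log\mathcal Q(\beta)\le(1-s)\log\mathcal Q(\beta')-s\mathcal H(\mu).
\end{equation}

\emph{Step 3: Induction.} Let $a_k=\log(\pi_k(f_k^2)/\bar Z_{\eta_k})$ and $c=2+K/2$. We must show $a_k\le c$. Lemma~\ref{l:Z} gives $a_\ell\le K/2$. Suppose, for a contradiction, that $a_{k+1}\le c<a_k$ for some $k<\ell$. Set
\[
 \bar{\mathcal Q}=e^c(2\pi\eta_{k+1})^{-d/2},\qquad X=\frac{\eta_{k+1}\,\pi_{k+1}(|\nabla f|^2)}{Z_{\eta_{k+1}}\bar{\mathcal Q}} .
\]
The spectral theorem and the inequality $(1+t)e^{-t}\le1$ give
\[
 \pi_{k+1}(f^2)+2T\eta_{k+1}\pi_{k+1}(|\nabla f|^2)\le\pi_{k+1}(f_{k+1}^2).
\]
Since $a_{k+1}\le c$ and $T\ge1$, it follows that $\mathcal Q(\beta')\le(1-2X)\bar{\mathcal Q}\le e^{-2X}\bar{\mathcal Q}$. Since $a_k>c$, we also have $\mathcal Q(\beta)\ge e^{-1/2}\bar{\mathcal Q}$.

Now $\mu\propto f^2\pi_\epsilon$, where $1/\epsilon=2\beta'-\beta$. This temperature satisfies $\eta_k/(1+2/d)\le\epsilon\le\eta_{k+1}$. As $U\ge0$,
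\[
 \epsilon\mathcal I=\frac{4\epsilon\int|\nabla f|^2e^{-U/\epsilon}dx}{Z_{\eta_{k+1}}^2\mathcal Q(\beta)}\le\frac{4X\bar{\mathcal Q}}{\mathcal Q(\beta)}\le8X .
\]
Using $\sqrt{8dX}\le1+2dX$ in~\eqref{e:floor}, we get
\[
 \mathcal H(\mu)\ge\frac d2\log(2\pi e\eta_k)-c-2dX .
\]
Since $a_k=\log\mathcal Q(\beta)+\frac d2\log(2\pi\eta_k)$, inequality~\eqref{e:reweight} now gives
\[
 a_k\le(1-s)\Big(c-\frac d2\log(1-s)-2X\Big)+s\Big(c-\frac d2+2dX\Big).
\]
The right side is at most $c$, because $-(1-s)\log(1-s)\le s$ and $sd\le1-s$. This is the desired contradiction.
\end{proof}

\section{Lower bounds (Theorem~\ref{t:lower})}\label{s:lower}

All three parts hide a well at a random location, as is standard in such arguments (compare~\cite{GLR,Chak,HZ}).

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Consider energies indexed by a random parameter $v$. Suppose the queried function differs from a fixed function by a term whose support lies in a set $E_v$, and that $\pi_\eta(E_v)\ge3/4$. A sampler must return a point of $E_v$ with probability at least $1/2$. Until a query falls in $E_v$, its run agrees with the run on the fixed function, which is independent of $v$. A union bound over the queries and the output therefore gives
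\begin{equation}\label{e:needle}
 (Q+1)\sup_x\P(x\in E_v)\ge\tfrac12 .
\end{equation}
Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and has compact support in $[0,4)$.

\smallskip
\emph{Parts (1) and (2).} Fix a smooth $\psi\colon\R\to[0,1]$ with compact support in $(1/2,2)$ and $\psi(1)=1$. Let $v$ be uniform on the unit sphere, and let $D\ge1$. Define
\begin{gather*}
 b_v(x)=2\psi(v\cdot x)\chi(|x|^2/D^2),\qquad U=|x|^2-b_v,\\
 E_v=\{x:\ v\cdot x>1/2,\ |x|<2D\}.
\end{gather*}
Then $|\nabla b_v|\le C$, and
\begin{equation}\label{e:hess}
 \nabla^2b_v=2\psi''\chi\,vv^T+\frac{4\psi'\chi'}{D^2}(vx^T+xv^T)+\frac{8\psi\chi''}{D^4}xx^T+\frac{4\psi\chi'}{D^2}I .
\end{equation}
Since $U(v)=-1$ and $\nabla^2U\preceq CI$, expanding around a minimizer gives $Z_\eta\ge e^{1/\eta}(2\pi\eta/C)^{d/2}$. The complement of $E_v$ contributes at most $(\pi\eta)^{d/2}$ to $Z_\eta$. So $\pi_\eta(E_v)\ge3/4$ when $\eta\le c/d$.

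The event $x\in E_v$ requires $v\cdot x/|x|>1/(4D)$. By the spherical cap bound $\P(v_1>t)\le e^{-dt^2/2}$, and by~\eqref{e:needle},
\[
 Q+1\ge\tfrac12e^{d/(32D^2)} .
\]

For part (1), take $D$ to be an absolute constant so large that the last three terms in~\eqref{e:hess} have total operator norm at most $1$. Let $\phi=-C'\sqrt{1+(v\cdot x)^2}$ and $V=U-\phi$. If $C'$ is a large absolute constant, then $-\nabla^2\phi$ dominates the first term in~\eqref{e:hess}. Hence $I\preceq\nabla^2V\preceq CI$, and we may take $K=L=R=C'$.

For part (2), take $\phi=-b_v$ and $D^2=d^{1/p}$. The first three terms in~\eqref{e:hess} form a matrix of rank at most two and bounded norm. The last term has $S_p$ norm at most $Cd^{1/p}/D^2=C$.

\smallskip
\emph{Part (3).} Write $x'=(x_1,\dots,x_k)$. Let $H$ be smooth, with $H(t)=t^2/2$ on $[0,1]$, $0\le H''\le1$, and $H''=0$ on $[2,\infty)$. Let $v$ be uniform in the ball of radius $1/2$ in $\R^k$, and let $r=\eta^{1/3}\le1/2$. Define
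\[
 \phi(x)=-H(|x'|)-r^2\chi\big(4|x'-v|^2/r^2\big),\qquad E_v=\{x:|x'-v|<r\}.
\]
The gradient of $\phi$ and the operator norm of its Hessian are bounded by an absolute constant. The Hessian has rank at most $k$.

Consider the unnormalized marginal $e^{-(|x'|^2/2+\phi)/\eta}$ of $x'$. It equals $e^{\eta^{-1/3}}$ on a ball of radius $r/2$, so its mass on $\{|x'-v|<r\}$ tends to infinity as $\eta\to0$. Its mass on the complement is at most $\int e^{H(|x'|)-|x'|^2/2}dx'$, which is finite and depends only on $k$. Hence $\pi_\eta(E_v)\ge3/4$ for small $\eta$.

Finally, $\P(x\in E_v)\le(2r)^k$. By~\eqref{e:needle}, $Q+1\ge2^{-k-1}\eta^{-k/3}$, and so $Q\ge\eta^{-k/4}$ when $\eta\le\eta_0(k)$.
\end{proof}

\begin{thebibliography}{AIJSW26}
\bibitem[AIJSW26]{AIJSW} A.~Agarwal, G.~Iyer, A.~Jameson, S.~Son and W.~Wimmer. Convergence of Langevin AIS for multimodal distributions. arXiv:2604.17526, 2026.
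\bibitem[Aus19]{Aus} T.~Austin. The structure of low-complexity Gibbs measures on product spaces. \emph{Ann. Probab.} 47, 2019.
\bibitem[BGL01]{BGL} S.~Bobkov, I.~Gentil and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 2001.
\bibitem[BL00]{BL} S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.
\bibitem[CD18]{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem[CG17]{CG} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
\bibitem[Cha24]{Chak} M.~Chak. On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv:2411.07776, 2024.
\bibitem[DCT91]{DCT} A.~Dembo, T.~Cover and J.~Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory} 37, 1991.
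\bibitem[DCWY19]{DCWY} R.~Dwivedi, Y.~Chen, M.~Wainwright and B.~Yu. Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem[Eld18]{Eld} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem[FMZ22]{FMZ} Y.~Freund, Y.-A.~Ma and T.~Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem[GLR18]{GLR} R.~Ge, H.~Lee and A.~Risteski. Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793, 2018.
\bibitem[Han25]{Han} R.~Han. Convergence of a sequential Monte Carlo algorithm towards multimodal distributions on $\R^d$. Preprint, 2025.
\bibitem[HB23]{HB} D.~Holzm\"uller and F.~Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237, 2023.
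\bibitem[HIS25]{HIS} R.~Han, G.~Iyer and D.~Slep\v cev. Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo. arXiv:2508.02763, 2025.
\bibitem[HZ25]{HZ} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. \emph{COLT}, 2025.
\bibitem[KLR22]{KLR} F.~Koehler, H.~Lee and A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. \emph{COLT}, 2022.
\bibitem[Led01]{Led} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem[LSG24]{LSG} H.~Lee and M.~Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553, 2024.
\bibitem[MCJFJ19]{Ma} Y.-A.~Ma, Y.~Chen, C.~Jin, N.~Flammarion and M.~Jordan. Sampling can be faster than optimization. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.
\bibitem[MP76]{MP} J.~Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. \emph{J. Differential Equations} 22, 1976.
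\bibitem[MS22]{MS} J.~Mathews and S.~Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. arXiv:2208.06672, 2022.
\bibitem[PL97]{PL} T.~Pham Dinh and H.~A.~Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. \emph{Acta Math. Vietnam.} 22, 1997.
\bibitem[Sch12]{Sch} N.~Schweizer. Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. Preprint, 2012.
\bibitem[Son26a]{SonA} S.~Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823, 2026.
\bibitem[Son26b]{SonB} S.~Son. Rapid convergence of Langevin AIS for multimodal distributions on $\R^d$. arXiv:2610.24567, 2026.
\bibitem[Vav92]{Vav} S.~Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Programming} 57, 1992.
\bibitem[VG95]{VG} E.~Veach and L.~Guibas. Optimally combining sampling techniques for Monte Carlo rendering. \emph{SIGGRAPH}, 1995.
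\bibitem[WSH09]{WSH} D.~Woodard, S.~Schmidler and M.~Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.} 14, 2009.
\bibitem[ZCLSM22]{Zahm} O.~Zahm, T.~Cui, K.~Law, A.~Spantini and Y.~Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. \emph{Math. Comp.} 91, 2022.
\end{thebibliography}
\end{document}
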